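\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Personalized Price Competition in Linear Fisher Markets:\\ Quotas, Approximate Equilibrium and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Fisher markets are a standard model of trade with budget-constrained buyers. Li and Tang let the sellers set the prices. They proved that if nobody can personalize prices or priorities, the competitive equilibrium is a maximin equilibrium, meaning that no deviation guarantees a gain. With personalization, an exact pure equilibrium need not exist.

We extend their theorem to arbitrary personalized deviations, each judged by its worst stable allocation. At the competitive equilibrium, the gain that a coalition can guarantee is at most the competitive value of the items it personalizes, so this equilibrium is $2$-approximate. With slightly perturbed prices and suitable priorities, the factor $2+\epsilon$ holds for every selection of stable allocations. Non-personalized prices cannot beat $2$ in general.

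Our main finding is that personalization also works as a defense: every market has a $3/2$-approximate pure maximin equilibrium with personalized prices. A $(25/16+\epsilon)$-approximate one can be computed in time polynomial in the input size and $1/\epsilon$. No factor below $4/3$ is achievable in all markets.
\end{abstract}

\section{Introduction}

The Fisher market describes buyers who spend fixed budgets on divisible items. When utilities are linear, its competitive equilibrium is efficient, has unique prices, and can be found in polynomial time \citep{EG59,DPSV08,Orlin10}. The model does not say who chooses the prices. In online advertising and e-commerce they are chosen by sellers, who can also quote different prices to different buyers and decide whom to serve first.

\citet{LT24} turned this situation into a game. Sellers announce prices and priorities, and trade follows a \emph{stable} allocation. Their central result (Theorem 3 there) concerns sellers who must treat all buyers alike. The competitive equilibrium is then a \emph{maximin equilibrium}: no seller has a deviation that pays off whichever revenue-optimal stable allocation follows. The conclusion fails as soon as priorities can be personalized. With personalized prices there may be no pure equilibrium at all (Theorem 7 there).

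Later work on budget-constrained buyers has kept prices the same across buyers. \citet{CGSS26} sketch an argument that competitive prices form a Nash equilibrium when each seller prices a single rivalrous good. For non-rivalrous goods, they rule out $1.363$-approximate equilibria in linear prices, and construct nonlinear prices that are $2$-approximate against linear deviations. \citet{CGHS26} restore existence in several settings by letting rivals respond to a deviation. Approximate equilibria of price competition go back at least to \citet{Dixon87}, who studied replicated industries.

These results leave open how far from equilibrium a personalized market has to be. Even a constant factor is not obvious, because a seller with a negligible item can collect all the money that buyers fail to spend elsewhere. To our knowledge, no approximation guarantee was known. We show that the best factor is exactly $2$ for profiles with non-personalized prices, and lies between $4/3$ and $3/2$ for general profiles.

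\subsection{Markets Driven by Personalization}

A seller has two ways to take a buyer's money, both familiar since \citet{Edgeworth25}. It can undercut its rivals, which uses up supply. Or it can let the rivals sell out and charge a very high price for the remaining demand, which uses almost none. Personalization lets it do both at once. It can keep the revenue from its old customers while giving them almost nothing, and sell the freed supply to someone else. This explains the factor $2$.

To do better, the rivals must hold spare supply for the buyers who could be treated this way. Spare supply requires higher prices, and higher prices make undercutting more attractive. Personalized prices let the sellers strike this balance separately for each buyer.

\subsection{Our Results}

Strategies are pure, and the numbers of buyers, sellers and items per seller are arbitrary. A deviator may always use any personalized prices and priorities. In an \emph{$\alpha$-maximin equilibrium}, every deviation has a stable allocation that gives the deviator at most $\alpha$ times its current revenue. We group the results by how much personalization the equilibrium profile itself uses.

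\textbf{Non-personalized pricing with natural priorities.}
At the competitive prices $p^*$, a coalition that personalizes a set $P$ of items cannot guarantee a gain above $\sum_{j\in P}p^*_j$ (Theorem \ref{thm:ce}). The case $P=\emptyset$ recovers the theorem of Li and Tang. The general case makes the competitive equilibrium a $2$-maximin equilibrium.

\textbf{Non-personalized pricing with arbitrary priorities.}
Priorities remove the need for pessimistic deviators. We compute prices arbitrarily close to $p^*$, together with priorities, such that no coalition gains more than a factor $2+\epsilon$ in \emph{any} stable allocation (Theorem \ref{thm:robust}). For every $\alpha<2$, some market has no $\alpha$-maximin equilibrium with non-personalized prices (Theorem \ref{thm:two}).

\textbf{Personalized pricing.}
Every market has a $3/2$-maximin equilibrium (Theorem \ref{thm:main}). It collects all budgets and gives the buyers at least a third of the optimal Nash welfare. The proof uses a fixed point, but the factor $25/16+\epsilon$ can be reached in time polynomial in the input size and $1/\epsilon$ (Theorem \ref{thm:alg}). Both profiles give all buyers equal priority, rather than ranking them by price. For every $\alpha<4/3$, some market has no $\alpha$-maximin equilibrium (Theorem \ref{thm:lower}). We do not close the gap between $4/3$ and $3/2$.

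\subsection{Computational Techniques and Structures}

Our basic tool is a \emph{quota}, a part of an item set aside for one buyer. When priorities are tied, some stable allocation respects any given quotas. We combine quotas with a shadow cost on each item, in the manner of Lagrangian relaxation. This bounds the value of a deviation by a sum of single-buyer terms.

The equilibrium prices give each buyer the same bang-per-buck on all items it values. This form of pricing appears in \citet{LT24} and in first-price pacing \citep{FPPE22}. We choose each buyer's price level to be the smaller of twice the lowest shadow cost and the third-lowest shadow cost among its sellers. The resulting fixed point is similar in spirit to a second-price pacing equilibrium \citep{SPPE22}, with sellers bidding for buyers.

The algorithm replaces this rule by a smooth one with a gross substitutes property. It then raises prices in the tradition of \citet{KC82} and \citet{GHV19}. Theorem \ref{thm:robust} uses the standard spending forest of a competitive equilibrium \citep{Orlin10,CG15}. The proofs of these two results are in the appendix.

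\section{Preliminaries}

A \textbf{linear Fisher market} has a set $I$ of $n$ buyers and a set $J$ of $m$ divisible items. An allocation is a matrix $x\ge0$ with $\sum_i x_{ij}\le1$ for every $j$. Buyer $i$ has budget $B_i>0$ and utility $u_i(x)=\sum_j v_{ij}x_{ij}$, where $v_{ij}\ge0$. We say that $i$ \emph{values} $j$ if $v_{ij}>0$. Every buyer values some item, and every item is valued by some buyer. We write $B=\sum_iB_i$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$ and a set $S$ of items. Inputs to algorithms are rational.

A \textbf{competitive equilibrium} $(p^*,x^*)$ consists of positive prices and an allocation such that:
\begin{itemize}
\item all items are sold out and all budgets are spent, so $p^*(J)=B$;
\item if $x^*_{ij}>0$, then $v_{ij}/p^*_j\ge v_{il}/p^*_l$ for every item $l$.
\end{itemize}
One always exists and can be computed in polynomial time \citep{DPSV08,Orlin10}.

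\section{Fixed Pricing Markets and Quotas}

The first two definitions describe the model of \citet{LT24}.

\begin{definition}
The items are partitioned into nonempty sets $J_k$, one for each seller $k$. For a coalition $C$ of sellers, $J_C=\bigcup_{k\in C}J_k$. A \textbf{strategy} of seller $k$ gives, for each $j\in J_k$, prices $p_{ij}\ge0$ and a total preorder on buyers, called the \textbf{priority}. A \textbf{profile} consists of one strategy per seller. The revenue of $k$ under allocation $x$ is $\sum_i\sum_{j\in J_k}p_{ij}x_{ij}$.

A priority is \textbf{natural} if it ranks buyers by price, highest first, and \textbf{flat} if all buyers are tied. Prices are \textbf{non-personalized} if $p_{ij}$ does not depend on $i$, in which case natural means flat. An item is \textbf{personalized} if its price depends on the buyer or its priority is not flat.
\end{definition}

If $i$ values $j$, the \textbf{bang-per-buck} of $j$ for $i$ is $v_{ij}/p_{ij}\in(0,\infty]$.

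\begin{definition}\label{def:stable}
Buyer $i$ is \textbf{saturated at} $j$ if it spends its whole budget, and every item it buys has bang-per-buck at least that of $j$. An allocation $x$ is \textbf{stable} if buyers stay within budget, buy only items they value, and each pair with $v_{ij}>0$ and $x_{ij}<1$ satisfies one of the following:
\begin{itemize}
\item[(a)] $i$ is saturated at $j$;
\item[(b)] $j$ is sold out, and none of it goes to a buyer ranked strictly below $i$.
\end{itemize}
\end{definition}

We use the fact that every profile in every market has a stable allocation \citep[Theorem 1]{LT24}.

\begin{definition}
Let $\alpha\ge1$. A profile together with a stable allocation $x$ is an \textbf{$\alpha$-maximin equilibrium} if, for every seller $k$ and every deviation of $k$, the new profile has a stable allocation in which $k$ earns at most $\alpha$ times its original revenue.
\end{definition}

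Li and Tang also require allocations to be revenue-optimal, but only in markets without personalized items. With personalization they show that revenue optimization is APX-hard, and we do not impose it. An $\alpha$-approximate Nash equilibrium under any rule for selecting stable allocations is an $\alpha$-maximin equilibrium. Our lower bounds therefore hold for every such rule.

\begin{definition}
\textbf{Quotas} on a set $A$ of items are numbers $y_{ij}\ge0$, for $j\in A$, such that $\sum_iy_{ij}\le1$ and $y_{ij}=0$ whenever $v_{ij}=0$. An allocation $x$ \textbf{honors} them if $x_{ij}<y_{ij}$ implies that $i$ is saturated at $j$.
\end{definition}

\begin{lemma}\label{lem:quota}
For any profile and any quotas on a set $A$ of items with flat priorities, some stable allocation honors the quotas.
\end{lemma}

\begin{proof}
Cut each $j\in A$ into one piece of size $y_{ij}$ for each $i$ and a remainder, discarding empty pieces. Treat each piece as an item, with values and prices scaled by its size. The piece of buyer $i$ ranks $i$ strictly first and ties the other buyers. The remainder has a flat priority. Take a stable allocation of this market and merge the pieces to obtain $x$. Cutting and merging do not change bang-per-bucks or payments.

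If $x_{ij}<y_{ij}$, then $i$ does not hold all of its own piece. Condition (b) fails for that piece, so $i$ is saturated at $j$. Thus $x$ honors the quotas.

For stability, suppose that $i$ values $j\in A$ and is not saturated at $j$. Each piece of $j$ is then held entirely by $i$ or satisfies (b). So $j$ is sold out, and (b) holds for $j$ because its priority is flat. The conditions for items outside $A$ are unchanged.
\end{proof}

\section{Non-personalized Pricing with Natural Priorities}

Fix a competitive equilibrium $(p^*,x^*)$. The allocation $x^*$ is stable at prices $p^*$ and collects all budgets. Deviators can therefore gain only what the other sellers lose, so it suffices to bound the unsold supply of those sellers.

For an allocation $x$, let $r_j=1-\sum_ix_{ij}$ be the unsold part of $j$. Say that $i$ is \textbf{short} on $j$ if $x_{ij}<x^*_{ij}$. We record two observations.
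\begin{itemize}
\item[(O1)] Suppose that $x^*_{ij}>0$, $p_{ij}\le p^*_j$, and $i$ is saturated at $j$. Then every item $l$ that $i$ buys has $p_{il}\le p^*_l$, because $v_{il}/p_{il}\ge v_{ij}/p_{ij}\ge v_{ij}/p^*_j\ge v_{il}/p^*_l$.
\item[(O2)] If a set $I'$ contains all buyers who are short on $j$, then
\begin{equation}\label{eq:short}
\sum_{i\in I'}x_{ij}\le\sum_{i\in I'}x^*_{ij}-r_j.
\end{equation}
Indeed, the left side equals $1-r_j-\sum_{i\notin I'}x_{ij}\le1-r_j-\sum_{i\notin I'}x^*_{ij}$.
\end{itemize}

\begin{lemma}\label{lem:count}
Let $A$ and $P$ be disjoint sets of items, and let $I'\subseteq I$ satisfy \eqref{eq:short} for all $j\in A$. Suppose that each $i\in I'$ spends its whole budget on items $j\in A\cup P$ with $p_{ij}\le p^*_j$. Then $\sum_{j\in A}p^*_jr_j\le p^*(P)$.
\end{lemma}

\begin{proof}
Adding up the spending of $I'$ gives
\[
\sum_{i\in I'}B_i\le\sum_{j\in A}p^*_j\Big(\sum_{i\in I'}x^*_{ij}-r_j\Big)+p^*(P)
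\le\sum_{i\in I'}B_i-\sum_{j\in A}p^*_jr_j+p^*(P).\qedhere
\]
\end{proof}

\begin{theorem}[Value of personalization]\label{thm:ce}
Let the sellers outside a coalition $C$ post $p^*$ with flat priorities. Let the members of $C$ use arbitrary strategies, and let $P\subseteq J_C$ be the set of personalized items. Then there is a stable allocation in which $\sum_{j\notin J_C}p^*_jr_j\le p^*(P)$ and $C$ earns at most
\[
p^*(J_C)+p^*(P).
\]
In particular, every competitive equilibrium is a $2$-maximin equilibrium.
\end{theorem}

\begin{proof}
Let $A$ be the set of items $j\notin P$ whose price is at most $p^*_j$. It contains $J\setminus J_C$. By Lemma \ref{lem:quota}, some stable allocation $x$ honors the quotas $x^*$ on $A$.

Let $I'$ be the set of buyers who are short on some item of $A$. Each is saturated at such an item. By (O1), it buys only at prices no higher than $p^*$, and hence only from $A\cup P$. By (O2) and Lemma \ref{lem:count}, $\sum_{j\in A}p^*_jr_j\le p^*(P)$. The sellers outside $C$ thus earn at least $p^*(J\setminus J_C)-p^*(P)$. Total revenue is at most $B=p^*(J)$, which gives the bound for $C$.
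\end{proof}

When $P=\emptyset$, the other sellers sell out. In a market without personalized items, every stable allocation is dominated, in the amount sold of each item, by a revenue-optimal stable allocation \citep[Corollary 2.1]{LT24}. The other sellers sell out in that allocation too, so we recover Theorem 3 of Li and Tang in its original form.

\section{Non-personalized Pricing with Arbitrary Priorities}

Theorem \ref{thm:ce} exhibits one allocation that limits the deviators. By choosing their priorities, the other sellers can enforce nearly the same factor in all allocations.

\begin{theorem}[Independence of allocation selection]\label{thm:robust}
For every $\epsilon\in(0,1)$, one can compute in polynomial time non-personalized prices $p$ with $(1-\epsilon)p^*\le p\le p^*$, and priorities, such that:
\begin{enumerate}
\item every stable allocation sells out all items, so each seller $k$ earns $p(J_k)$;
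\item after any joint deviation of any coalition $C$, every stable allocation gives $C$ at most $(2+\epsilon)\,p(J_C)$.
\end{enumerate}
\end{theorem}

This profile is a $(2+\epsilon)$-approximate Nash equilibrium under every selection rule, including revenue-optimal ones. The proof is in Appendix \ref{app:robust}. The next result shows that the constant $2$ in both theorems is the best possible for non-personalized prices.

\begin{theorem}\label{thm:two}
For every $\alpha<2$, there is a market with one item per seller that has no $\alpha$-maximin equilibrium with non-personalized prices, whatever the priorities.
\end{theorem}

\begin{proof}
Choose $N$ with $2N/(N+1)>\alpha$. For $k=1,\dots,N$, seller $k$ owns item $k$, and buyer $k$ values only item $k$. Buyer $0$ values every item at $1$. All budgets are $1$. Fix a profile with non-personalized prices and a stable allocation, and let $w$ be the lowest price.

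Let seller $k$ deviate by charging $1/\eta>1$ to buyer $k$ and $w'\in(0,1)$ to buyer $0$, with the natural priority. Buyer $k$ cannot afford the whole item, so (b) fails for it. In every stable allocation it therefore pays $1$ for a fraction $\eta$. If also $w'<w$, then buyer $0$ strictly prefers item $k$ to all others. It cannot spend its budget on that item alone, so it is not saturated there, and the item sells out. The revenue is then $1+w'(1-\eta)$. Hence every seller can guarantee any amount below $1+\min\{1,w\}$.

If $w\le1$, the seller posting $w$ earns at most $w$, and $1+w>\alpha w$. If $w>1$, some seller earns at most $(N+1)/N$, and $2>\alpha(N+1)/N$. In both cases the equilibrium condition fails.
\end{proof}

\section{Personalized Pricing}

We now let the equilibrium prices depend on the buyer.

\begin{theorem}[Existence of approximate equilibrium]\label{thm:main}
Every linear Fisher market, with any item ownership, has a $3/2$-maximin equilibrium with personalized prices and flat priorities in which all budgets are spent.
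\end{theorem}

\begin{theorem}[Computation of approximate equilibrium]\label{thm:alg}
For every $\epsilon>0$, a $(25/16+\epsilon)$-maximin equilibrium with personalized prices and flat priorities can be computed in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

Both rest on the deviation bound below. We prove Theorem \ref{thm:main} in this section and Theorem \ref{thm:alg} in Appendix \ref{app:alg}.

\subsection{Bang-per-buck Pricing and Shadow Costs}

Given \textbf{price levels} $\pi_i>0$, consider the profile with prices $p_{ij}=\pi_iv_{ij}$ and flat priorities. Each buyer is indifferent among the items it values. Any allocation in which all buyers spend exactly their budgets, and buy only items they value, is therefore stable.

Let $K_i$ be the set of sellers who own an item that $i$ values. Given \textbf{shadow costs} $c_j>0$ and quotas $y$ on $J$, define for $k\in K_i$
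\begin{gather*}
a_{ik}=\min_{j\in J_k:\,v_{ij}>0}\frac{c_j}{p_{ij}},\qquad
\mu_{ik}=\frac1{B_i}\sum_{j\in J_k}p_{ij}y_{ij},\\
D_{ik}=\max\Big\{0,\ 1-a_{ik},\ 1-\sum_{l\in K_i\setminus\{k\}}\mu_{il}\Big\}.
\end{gather*}
The term $1-a_{ik}$ is the margin from undercutting. The last term is the share of the budget left after the rivals' quotas are bought. For a fixed seller $k$, sums over $i$ range over the buyers with $k\in K_i$.

\begin{lemma}\label{lem:dev}
After any deviation of seller $k$ from this profile, some stable allocation gives $k$ at most
\[
c(J_k)+\sum_iB_iD_{ik}.
\]
\end{lemma}

\begin{proof}
Let $p'$ be the new prices of $k$. By Lemma \ref{lem:quota}, take a stable allocation $x$ that honors $y$ on $J\setminus J_k$. Let $M_i$ be the payment of buyer $i$ to $k$. We claim that
\begin{equation}\label{eq:margin}
M_i-\sum_{j\in J_k}c_jx_{ij}\le B_iD_{ik}.
\end{equation}
If $x_{ij}\ge y_{ij}$ for all $j\notin J_k$, the budget constraint gives $M_i\le B_i(1-\sum_{l\ne k}\mu_{il})$, and \eqref{eq:margin} follows.

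Otherwise $i$ is saturated at an item with bang-per-buck $1/\pi_i$. Every $j\in J_k$ that it buys then has $p'_{ij}\le\pi_iv_{ij}\le c_j/a_{ik}$. The left side of \eqref{eq:margin} is at most $(1-a_{ik})M_i\le B_iD_{ik}$.

Summing \eqref{eq:margin} over $i$ and using $\sum_ix_{ij}\le1$ proves the lemma.
\end{proof}

The quotas do not depend on the deviation, and the bound holds in every stable allocation that honors them.

\subsection{Equilibrium Analysis}

If the quotas exhaust every item and use only items attaining the minimum in $a_{ik}$, then $c(J_k)=\sum_iB_ia_{ik}\mu_{ik}$. Buyer $i$ then contributes $B_i(a_{ik}\mu_{ik}+D_{ik})$ to the bound in Lemma \ref{lem:dev}. We want it to pay seller $k$ at least two thirds of this amount. The next lemma solves this problem for one buyer.

\begin{lemma}\label{lem:local}
Let $a$ be a finite vector of positive numbers. Index its entries so that $a_1\le a_2\le\cdots$, with missing entries read as $\infty$, and suppose that $\min\{2a_1,a_3\}=1$. For a vector $\mu$ of the same length, put
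\[
g_k(\mu)=a_k\mu_k+\max\Big\{0,\ 1-a_k,\ 1-\sum_{l\ne k}\mu_l\Big\}.
\]
Then the set $F(a)$ of vectors $\mu\ge0$ satisfying
\[
\sum_k\mu_k\ge1,\qquad \sum_kg_k(\mu)\le\frac32,\qquad g_k(\mu)\le\frac32\mu_k\ \text{ for all }k
\]
is nonempty and convex.
\end{lemma}

\begin{proof}
Each $g_k$ is convex, so $F(a)$ is convex. We have $a_1\ge1/2$ and $a_3\ge1$, with equality in at least one. In each case below, the unspecified coordinates of $\mu$ are zero. These coordinates have $a_k\ge1$, and $\sum_l\mu_l\ge1$, so they have $g_k=0$.

\emph{Case 1: $a_1=1/2$ and $a_2\ge1$.} Take $\mu_1=1$. Then $g_1=3/2$.

\emph{Case 2: $a_1=1/2$ and $a_2<1$.} Take $\mu_1=a_2$ and $\mu_2=1/2$. Then $g_1=(1+a_2)/2$ and $g_2=1-a_2/2$, which sum to $3/2$. Since $a_2\ge1/2$, we have $\mu_1+\mu_2\ge1$, $g_1\le3a_2/2$ and $g_2\le3/4$.

\emph{Case 3: $a_1>1/2$ and $a_3=1$.} Take
\[
\mu_1=\frac{1+a_2-a_1}2,\qquad\mu_2=\frac{1+a_1-a_2}2,\qquad\mu_3=\frac{a_1+a_2-1}2.
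\]
These are nonnegative and sum to at least $1$. For $k\le3$ we have $\sum_{l\ne k}\mu_l=a_k$, so $g_k=a_k\mu_k+1-a_k$. Expanding gives
\[
g_1+g_2+g_3=\frac32-\frac{(a_1-a_2)^2}2\le\frac32.
\]
Also $g_3=\mu_3$. For $k=1,2$ we have $\mu_k\ge\frac12(\frac32-a_k)$, and hence
\[
\tfrac32\mu_k-g_k=(\tfrac32-a_k)\mu_k-(1-a_k)\ge\tfrac12(\tfrac32-a_k)^2-(1-a_k)=\tfrac12(a_k-\tfrac12)^2\ge0.\qedhere
\]
\end{proof}

It remains to find shadow costs at which the quotas of all buyers add up to the supply. We use the theorem of \citet{Kakutani41}: a correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with nonempty convex values and a closed graph, has a fixed point. Put
\begin{equation}\label{eq:delta}
V_i=\sum_jv_{ij},\qquad\delta=\min_{i,j:\,v_{ij}>0}\frac{B_iv_{ij}}{4V_i}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The fixed point.}
Let $X$ be the set of matrices $b\ge0$ with $\sum_jb_{ij}\le\frac32B_i$ for all $i$. For $b\in X$, define
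\[
c_j=\max\Big\{\delta,\sum_ib_{ij}\Big\},\qquad
\gamma_{ik}=\min_{j\in J_k:\,v_{ij}>0}\frac{c_j}{v_{ij}}\quad(k\in K_i).
\]
Let $\gamma_{i(1)}$ and $\gamma_{i(3)}$ be the smallest and third-smallest of the $\gamma_{ik}$, counted with multiplicity, where $\gamma_{i(3)}=\infty$ if $|K_i|<3$. Set
\[
\pi_i=\min\{2\gamma_{i(1)},\ \gamma_{i(3)}\},\qquad a_{ik}=\gamma_{ik}/\pi_i.
\]
The quantities $c_j$, $\gamma_{ik}$, $\pi_i$ and $a_{ik}$ are positive and continuous in $b$. Each vector $a_i=(a_{ik})_{k\in K_i}$ satisfies the hypothesis of Lemma \ref{lem:local}.

Let $\Gamma(b)$ be the set of matrices $b'\ge0$ such that, for every buyer $i$:
\begin{enumerate}
\item $b'_{ij}>0$ only if $v_{ij}>0$ and $c_j=\gamma_{ik}v_{ij}$, where $k$ owns $j$;
\item the vector with entries $\sum_{j\in J_k}b'_{ij}/(B_ia_{ik})$, for $k\in K_i$, lies in $F(a_i)$.
\end{enumerate}
By Lemma \ref{lem:local}, $\Gamma(b)$ is nonempty and convex. It is contained in $X$, because $\sum_ka_k\mu_k\le\sum_kg_k(\mu)\le3/2$ on $F(a)$. Both conditions are preserved under limits of $(b,b')$, so the graph is closed. Fix $b\in\Gamma(b)$.

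\textbf{The quotas.}
Use the prices $p_{ij}=\pi_iv_{ij}$ with flat priorities, and set $y_{ij}=b_{ij}/c_j$. These are valid quotas. The numbers $a_{ik}$ agree with those in Lemma \ref{lem:dev}. If $y_{ij}>0$ and $j\in J_k$, then $c_j=a_{ik}p_{ij}$. So the vector in condition 2 is exactly $\mu_i=(\mu_{ik})_{k\in K_i}$, and $\mu_i\in F(a_i)$.

In particular, $B_i\le\sum_jp_{ij}y_{ij}\le\pi_iV_i$. For any item $j$ and any buyer $i$ who values it,
\begin{equation}\label{eq:cost}
c_j\ge\gamma_{i(1)}v_{ij}\ge\frac{\pi_iv_{ij}}2\ge\frac{B_iv_{ij}}{2V_i}>\delta.
\end{equation}
Therefore $c_j=\sum_ib_{ij}$, and $c(J_k)=\sum_iB_ia_{ik}\mu_{ik}$. Write $g_{ik}=a_{ik}\mu_{ik}+D_{ik}$. By Lemma \ref{lem:dev}, every deviation of $k$ has a stable allocation that gives $k$ at most $\sum_iB_ig_{ik}$.

\textbf{The allocation.}
Since $\mu_i\in F(a_i)$, we have $\frac23g_{ik}\le\mu_{ik}$ and $\sum_k\frac23g_{ik}\le1\le\sum_k\mu_{ik}$. We can thus choose shares $s_{ik}\in[\frac23g_{ik},\mu_{ik}]$ with $\sum_ks_{ik}=1$. For $j\in J_k$, set $x_{ij}=y_{ij}s_{ik}/\mu_{ik}$ if $y_{ij}>0$, and $x_{ij}=0$ otherwise.

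Then $x\le y$, and buyer $i$ pays $B_is_{ik}$ to seller $k$. All budgets are spent, so $x$ is stable. Seller $k$ earns $\sum_iB_is_{ik}\ge\frac23\sum_iB_ig_{ik}$, as required.
\end{proof}

Although some supply may stay unsold, the loss to buyers is bounded. The \textbf{Nash welfare} of an allocation $z$ is $\prod_iu_i(z)^{B_i/B}$.

\begin{corollary}
The equilibrium constructed above has at least a third of the Nash welfare of any allocation.
\end{corollary}

\begin{proof}
We have $u_i(x)=B_i/\pi_i$, and $\pi_iv_{ij}\le2c_j$ by \eqref{eq:cost}. For any allocation $z$, the weighted AM--GM inequality gives
\[
\prod_i\Big(\frac{u_i(z)}{u_i(x)}\Big)^{B_i/B}\le\frac1B\sum_{i,j}\pi_iv_{ij}z_{ij}\le\frac{2c(J)}B\le3.\qedhere
\]
\end{proof}

\subsection{Markets Far from Equilibrium}

The non-existence theorem of Li and Tang rules out exact equilibria. The following market gives an explicit gap.

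\begin{theorem}\label{thm:lower}
For every $\alpha<4/3$, there is a market with one item per seller that has no $\alpha$-maximin equilibrium.
\end{theorem}

\begin{proof}
Take $n$ buyers with budget $1$, sellers $0,1,\dots,n$, and the following values.
\begin{center}
\begin{tabular}{cccc}
\toprule
valuation & item $0$ (seller $0$) & item $i$ (seller $i$) & other items\\
\midrule
buyer $i$ & $3n/4$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
View item $0$ as $3n/4$ units, each of value $1$. Suppose that there is an $\alpha$-maximin equilibrium. In it, buyer $i$ faces price $w_i$ for item $i$ and price $z_i$ per unit of item $0$. It buys $q_i$ units and pays $M_i=z_iq_i$ to seller $0$.

\textbf{Seller $0$ earns at most $n/2$.}
If seller $i$ posts a price $w'<z_i$, its only customer strictly prefers item $i$. Every stable allocation then gives it $\min\{1,w'\}$. Its equilibrium revenue is therefore at least $\frac34\min\{1,z_i\}$, so
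\[
M_i\le1-\tfrac34\min\{1,z_i\}.
\]
We claim that $M_i\le\frac14+\frac{q_i}3$. This is immediate if $z_i\ge1$ or $z_i\le1/3$. Otherwise, by AM--GM,
\[
M_i-\frac{q_i}3=M_i\Big(1-\frac1{3z_i}\Big)\le\Big(1-\frac{3z_i}4\Big)\Big(1-\frac1{3z_i}\Big)=\frac54-\frac{3z_i}4-\frac1{3z_i}\le\frac14.
\]
Since $\sum_iq_i\le3n/4$, we obtain $\sum_iM_i\le n/2$.

\textbf{Seller $0$ can guarantee $2n/3-2$.}
Consider a fractional knapsack of capacity $3n/4$, in which each buyer with $w_i>0$ has size $1/w_i$ and profit $\min\{1,w_i\}$. Packing a fraction $\min\{1,3w_i/4\}$ of each buyer is feasible. The unpacked profit is at most $\sum_i\max\{0,w_i(1-3w_i/4)\}\le n/3$.

Some optimal packing has at most one fractional entry. Remove that entry, and one more buyer if any remains. This gives a set $L$ with
\[
\sum_{i\in L}\frac1{w_i}<\frac{3n}4,\qquad\sum_{i\notin L}\min\{1,w_i\}\le\frac n3+2.
\]
Seller $0$ charges each $i\in L$ a unit price $z'_i$ slightly below $w_i$. It charges the other buyers so much that $\sum_i1/z'_i<3n/4$. Item $0$ cannot sell out, so in every stable allocation all buyers are saturated at it. Buyers in $L$ pay their whole budgets to seller $0$, and every other buyer pays it at least $1-\min\{1,w_i\}$. The total is at least $2n/3-2$.

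The two bounds give $\alpha\ge4/3-4/n$, which is false for large $n$.
\end{proof}

\section{Conclusion and Future Works}

Personalization can destroy exact equilibrium in a linear Fisher market, but an equilibrium within a constant factor always survives. Competitive prices achieve the factor $2$, which is the best general guarantee for non-personalized prices. Personalized prices bring the maximin factor down to $3/2$.

Several questions remain. The optimal factor lies in $[4/3,3/2]$, and we do not know its value. We also do not know whether $3/2$ can be reached in polynomial time. Finally, our factors below $2$ use flat priorities and allocations that honor quotas. It is open whether one can beat $2$ with natural priorities, or under every selection rule.

\begin{thebibliography}{99}

\bibitem[Chaudhury et al.(2026a)]{CGSS26}
B.~R. Chaudhury, J. Garg, E. Sharma, and J. Song. Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018, 2026.

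\bibitem[Chaudhury et al.(2026b)]{CGHS26}
B.~R. Chaudhury, J. Garg, X. Huang, and E. Sharma. RARE: Response-aware rational equilibrium in budget-constrained pricing games. arXiv:2610.38897, 2026.

\bibitem[Cole and Gkatzelis(2015)]{CG15}
R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. In \emph{STOC}, 2015.

\bibitem[Conitzer et al.(2022a)]{FPPE22}
V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N.~E. Stier-Moses, E. Sodomka, and C.~A. Wilkens. Pacing equilibrium in first price auction markets. \emph{Management Science}, 68, 2022.

\bibitem[Conitzer et al.(2022b)]{SPPE22}
V. Conitzer, C. Kroer, E. Sodomka, and N.~E. Stier-Moses. Multiplicative pacing equilibria in auction markets. \emph{Operations Research}, 70, 2022.

\bibitem[Devanur et al.(2008)]{DPSV08}
N.~R. Devanur, C.~H. Papadimitriou, A. Saberi, and V.~V. Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55, 2008.

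\bibitem[Dixon(1987)]{Dixon87}
H. Dixon. Approximate Bertrand equilibria in a replicated industry. \emph{Review of Economic Studies}, 54:47--62, 1987.

\bibitem[Edgeworth(1925)]{Edgeworth25}
F.~Y. Edgeworth. The pure theory of monopoly. In \emph{Papers Relating to Political Economy}, volume 1. Macmillan, 1925.

\bibitem[Eisenberg and Gale(1959)]{EG59}
E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30, 1959.

\bibitem[Garg et al.(2019)]{GHV19}
J. Garg, E. Husi\'c, and L.~A. V\'egh. Auction algorithms for market equilibrium with weak gross substitute demands. arXiv:1908.07948, 2019.

\bibitem[Kakutani(1941)]{Kakutani41}
S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8, 1941.

\bibitem[Kelso and Crawford(1982)]{KC82}
A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1982.

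\bibitem[Li and Tang(2024)]{LT24}
J. Li and P. Tang. Price competition in linear Fisher markets: Stability, equilibrium and personalization. arXiv:2407.11869, 2024.

\bibitem[Orlin(2010)]{Orlin10}
J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In \emph{STOC}, 2010.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

\textbf{Construction.}
Compute a competitive equilibrium, and join buyer $i$ to item $j$ when $x^*_{ij}>0$. If this graph has a cycle, alternately raise and lower the spending along it by a common amount until an edge disappears. This preserves the equilibrium, so we may assume that the graph is a forest.

Root each tree at an item. Let $d_j<m$ be the number of items that are proper ancestors of $j$, and set
\[
\eta=\frac{\epsilon\min_jp^*_j}{4B}\le\frac\epsilon4,\qquad p_j=\Big(1-\frac{\eta d_j}m\Big)p^*_j.
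\]
At $p^*$, a buyer is indifferent among its neighbors. At $p$, it therefore strictly prefers each of its children to its parent. Give each item three priority classes: its children first, its parent second, and all other buyers last.

\textbf{Unsold supply.}
Let a coalition $C$, possibly empty, deviate arbitrarily. Let $x$ be any stable allocation, and put $A=J\setminus J_C$. We show that
\begin{equation}\label{eq:unsold}
\sum_{j\in A}p^*_jr_j\le p^*(J_C).
\end{equation}

Start with $S=\{j\in A:r_j>0\}$. As long as there are a buyer $h$ who is short on some $l\in S$ and an item $j\in A\setminus S$ with $x_{hj}>x^*_{hj}$, add $j$ to $S$. We maintain the following invariant: a buyer who is short on an item of $S$ is saturated at that item.

The invariant holds initially, because (b) fails for items that are not sold out. Now suppose that $j$ is added because of $h$ and $l$. Buyer $h$ is saturated at $l$ and buys $j$, so it weakly prefers $j$ to $l$. The item $l$ is a neighbor of $h$ other than $j$, and both items still carry the prices $p$. If $j$ were the parent of $h$, then $l$ would be a child of $h$ and would be strictly preferred. So $h$ is either the parent of $j$ or not a neighbor of $j$.

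Any buyer $i$ who is short on $j$ is a neighbor of $j$ other than $h$. In both cases, $j$ ranks $i$ strictly above $h$. Since $x_{hj}>0$, condition (b) fails for $(i,j)$, and $i$ is saturated at $j$. This proves the invariant.

When the process stops, let $I'$ be the set of buyers who are short on some item of $S$. By the invariant and (O1), they spend their budgets at prices no higher than $p^*$. Inequality \eqref{eq:short} holds for $j\in S$ by (O2). It holds for $j\in A\setminus S$ because $r_j=0$ and $x_{ij}\le x^*_{ij}$ for all $i\in I'$. Lemma \ref{lem:count} with $P=J_C$ gives \eqref{eq:unsold}.

\textbf{Revenues.}
Taking $C=\emptyset$ in \eqref{eq:unsold} proves the first claim. For nonempty $C$, the other sellers earn at least $(1-\eta)p^*(A)-p^*(J_C)$. So $C$ earns at most
\[
2p^*(J_C)+\eta B\le\Big(2+\frac\epsilon4\Big)p^*(J_C)\le\frac{2+\epsilon/4}{1-\epsilon/4}\,p(J_C)\le(2+\epsilon)\,p(J_C).
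\]
This proves the second claim. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Let $\epsilon\in(0,1/4]$ be rational. We obtain the factor $\frac{25}{16}(1+\epsilon)^5/(1-\epsilon)$, which suffices after rescaling $\epsilon$. With $\delta$ as in \eqref{eq:delta}, let $q\ge3$ be the least integer such that
\[
m^{1/q}\le1+\epsilon\qquad\text{and}\qquad(4/5)^qB\le\epsilon\delta.
\]
Then $q$ is polynomial in the input size and $1/\epsilon$.

\subsection{A Smooth Share Rule}

A seller whose prices for a buyer are about $T$ times its shadow costs will receive about a share $\sigma(T)$ of that buyer's budget. For $T>0$, define
\[
\sigma(T)=\begin{cases}T^{q+1}/5,&T\le1,\\1-4/(5T),&1\le T\le8/5,\\5T/16,&T\ge8/5,\end{cases}
\qquad\phi(T)=\frac{5\sigma(T)}{4T},\qquad D(T)=\max\Big\{0,\frac{5\sigma(T)-1}4\Big\}.
\]
The middle piece is the classical Cournot share under unit-elastic demand, with costs scaled by $4/5$.

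\begin{lemma}\label{lem:share}
These functions are continuous and have the following properties.
\begin{enumerate}
\item $\sigma$ is increasing, $\phi$ is nondecreasing, and $\phi\le25/64$. The ratios $\sigma(T)/T^{q+1}$ and $\phi(T)/T^q$ are nonincreasing.
\item $D(T)\ge1-1/T$ for all $T$, and $D(T)=0$ for $T\le1$.
\item $D(T)+\phi(T)\le\frac{25}{16}\sigma(T)$ for $T\ge4/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pieces agree at $\sigma(1)=1/5$ and $\sigma(8/5)=1/2$. On the three pieces, $T\sigma'(T)/\sigma(T)$ equals $q+1$, $4/(5T-4)$ and $1$. All of these lie in $[1,q+1]$. Also $\phi=25/64$ on the last piece. This gives the first property.

For $T\ge1$ we have $\sigma(T)\ge1-4/(5T)$, using AM--GM on the last piece. Hence $D(T)\ge1-1/T$. For $T\le1$ we have $\sigma(T)\le1/5$, so $D(T)=0\ge1-1/T$.

For $T\in[4/5,1]$, the third property follows from $\phi=5\sigma/(4T)$. On the middle piece, $\phi=\frac{25}{16}\sigma(1-\sigma)$, so $\frac{25}{16}\sigma-D-\phi=(5\sigma-2)^2/16$. On the last piece this difference is $(20\sigma-9)/64$, which is positive because $\sigma\ge1/2$.
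\end{proof}

Given price levels $\pi$ and shadow costs $c$, put $t_{ij}=\pi_iv_{ij}/c_j$. For $k\in K_i$ and $j\in J_k$, define
\[
T_{ik}=\Big(\sum_{l\in J_k}t_{il}^q\Big)^{1/q},\qquad
y_{ij}=(1+\epsilon)\frac{B_i}{c_j}\,\phi(T_{ik})\Big(\frac{t_{ij}}{T_{ik}}\Big)^q.
\]
Set all other $y_{ij}$ to zero, and let
\[
S_i=\sum_{k\in K_i}\sigma(T_{ik}),\qquad Z_j=\sum_iy_{ij}.
\]
We want all $S_i$ and $Z_j$ to be close to $1$. For $\theta\ge1$, the first property in Lemma \ref{lem:share} has two consequences.
\begin{itemize}
\item[(M1)] Multiplying $\pi_i$ by $\theta$ multiplies $S_i$ by at most $\theta^{q+1}$ and leaves the other $S_{i'}$ unchanged. It decreases no $Z_j$, because the ratios $t_{ij}/T_{ik}$ stay fixed.
\item[(M2)] Multiplying $c_j$ by $\theta$ increases no $T_{ik}$. So it increases no $S_i$ and decreases no ratio $\phi(T_{ik})/T_{ik}^q$. Consequently it divides $Z_j$ by at most $\theta^{q+1}$ and decreases no other $Z_l$.
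\end{itemize}

\subsection{The Ascending Algorithm}

Let $\theta=1+\epsilon/(2q+4)$, so that $\theta^{q+2}\le\exp(\epsilon/2)\le1+\epsilon$. Let $\bar v=\max_{i,j}v_{ij}$. Start with
\[
c_j=\kappa,\qquad\pi_i=\frac\kappa{m\bar v},\qquad\text{where }\ \kappa=\min_{i,j:\,v_{ij}>0}\frac{B_i}4\Big(\frac{v_{ij}}{m\bar v}\Big)^q.
\]
In each round, compute rational estimates $\hat S_i\in[S_i/\theta,S_i]$ and $\hat Z_j\in[Z_j,\theta Z_j]$. Then take the first applicable step:
\begin{enumerate}
\item if $\hat S_i<1$ for some $i$, multiply one such $\pi_i$ by $\theta$;
\item if $\hat Z_j>1$ for some $j$, multiply one such $c_j$ by $\theta$;
\item otherwise stop.
\end{enumerate}

\textbf{Poly-time termination.}
Initially $\sum_kT_{ik}\le\sum_jt_{ij}\le1$, so $S_i\le1/5$. Also $y_{ij}=(1+\epsilon)B_it_{ij}^q/(4\kappa)$, so $Z_j\ge1$. A level $\pi_i$ is raised only when $S_i<\theta$, and a cost $c_j$ only when $Z_j>1/\theta$. By (M1) and (M2), the bounds
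\[
S_i\le1+\epsilon,\qquad Z_j\ge1/(1+\epsilon)
\]
hold throughout.

It follows that $c_j\le(1+\epsilon)c_jZ_j\le(1+\epsilon)^2\frac{25}{64}B\le B$. Since $\sigma(4)=5/4\ge1+\epsilon$, it also follows that $t_{ij}\le T_{ik}\le4$, and thus $\pi_i\le4B/\max_jv_{ij}$. Both $|\log\kappa|$ and $1/\log\theta$ are polynomially bounded, so each variable is raised polynomially many times.

Each variable is its initial value times a power of $\theta$, and so has polynomial bit length. The estimates require only $q$-th roots to inverse-polynomial relative accuracy, by the first property in Lemma \ref{lem:share}. The running time is therefore polynomial.

\textbf{Deviations.}
At termination, $1\le S_i\le1+\epsilon$ and $1/(1+\epsilon)\le Z_j\le1$. In particular, the $y_{ij}$ are valid quotas. Output the prices $p_{ij}=\pi_iv_{ij}$ with flat priorities, and write $\sigma_{ik}=\sigma(T_{ik})$.

In the notation of Lemma \ref{lem:dev},
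\[
\mu_{ik}=(1+\epsilon)\,\phi(T_{ik})\,\frac{\sum_{j\in J_k}t_{ij}^{q+1}}{T_{ik}^q}.
\]
The standard inequalities between the $q$-norm and the $(q+1)$-norm place the last fraction in $[m^{-1/q}T_{ik},\,T_{ik}]$. Hence
\begin{equation}\label{eq:mu}
\tfrac54\sigma_{ik}\le\mu_{ik}\le(1+\epsilon)\tfrac54\sigma_{ik}.
\end{equation}
This gives $\sum_{l\ne k}\mu_{il}\ge\frac54(1-\sigma_{ik})$. Moreover, $a_{ik}=1/\max_{j\in J_k}t_{ij}\ge1/T_{ik}$. By the second property in Lemma \ref{lem:share}, $D_{ik}\le D(T_{ik})$.

Since $\sum_k\mu_{ik}\ge1$, we have $\pi_i\ge B_i/V_i$. Together with $t_{ij}\le4$, this gives $c_j\ge\delta$ for every $j$. Now
\[
c(J_k)\le(1+\epsilon)\sum_{j\in J_k}c_jZ_j=(1+\epsilon)^2\sum_iB_i\phi(T_{ik}).
\]
The buyers with $T_{ik}<4/5$ contribute at most $(1+\epsilon)^2(4/5)^qB/4\le\epsilon\delta\le\epsilon\,c(J_k)$ to the right side. They also have $D(T_{ik})=0$. Applying the third property in Lemma \ref{lem:share} to the remaining buyers, we get
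\begin{equation}\label{eq:algdev}
c(J_k)+\sum_iB_iD_{ik}\le\frac{(1+\epsilon)^2}{1-\epsilon}\cdot\frac{25}{16}\sum_iB_i\sigma_{ik}.
\end{equation}

\textbf{The allocation.}
Compute rational numbers $\hat y_{ij}\in[y_{ij}/(1+\epsilon),y_{ij}]$. By \eqref{eq:mu}, the bundle $\hat y_i$ costs at least $\frac54B_i/(1+\epsilon)\ge B_i$. Scale it down so that it costs exactly $B_i$. The resulting allocation spends all budgets on valued items, so it is stable.

By \eqref{eq:mu} and $S_i\le1+\epsilon$, the share of $B_i$ paid to seller $k$ is at least
\[
\frac{\mu_{ik}}{(1+\epsilon)\sum_l\mu_{il}}\ge\frac{\sigma_{ik}}{(1+\epsilon)^3}.
\]
Seller $k$ therefore earns at least $(1+\epsilon)^{-3}\sum_iB_i\sigma_{ik}$. By \eqref{eq:algdev} and Lemma \ref{lem:dev}, the output is an $\alpha$-maximin equilibrium with $\alpha=\frac{25}{16}(1+\epsilon)^5/(1-\epsilon)$. \qed

\end{document}
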